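# Sharp Conditions for Sparsity Pattern Recovery under Worst-Case Noise, for Gaussian Matrices at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support of a fixed $k$-sparse vector in $\mathbb R^M$ is to be recovered from $N$ Gaussian measurements, with $M$ and $N$ proportional to $k$. Besides Gaussian noise of variance $\sigma^2$, the measurements carry a disturbance of energy at most $N\varepsilon^2$ that may depend on the matrix, the signal and the noise. We find the limit of the minimax probability of exact recovery, away from its jump points. Suppose that $\sigma$, $\varepsilon>0$ and the smallest amplitude $x_{\min}>\sqrt2\,\varepsilon$ are fixed, and that the amplitudes are otherwise unrestricted. Then reliable recovery has the sharp threshold $N/k=x_{\min}^2/(x_{\min}^2-2\varepsilon^2)$. Below it, the success probability of the best randomized decoder falls through $1/2,1/3,\dots$ to zero. This is a special case of one explicit formula, which also covers stronger Gaussian noise and a bound on the spread of the amplitudes. The same formula gives the threshold for partial recovery with a vanishing fraction of errors; when the spread is restricted, the converse assumes that this fraction is polynomially small. Our decoder uses exhaustive search.

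**Keywords:** *Sparsity Pattern Recovery, Worst-Case Noise, Minimax Lower Bound, Joint-Typicality Decoder, Dynamic Range.*

## 1. Introduction

Sparsity pattern recovery asks for the support $S=\{i:x_i\ne0\}$ of a $k$-sparse vector $x\in\mathbb R^M$. We study it for the observation

$$y=Ax+n+e,\qquad \|e\|^2\le N\varepsilon^2. \tag{1}$$

The matrix $A\in\mathbb R^{N\times M}$ has independent $\mathcal N(0,1)$ entries, and $n\sim\mathcal N(0,\sigma^2I)$ is independent of it. The signal is fixed before $A$ and $n$ are drawn. The disturbance $e$ is chosen afterwards.

For $\varepsilon=0$ and $M$ proportional to $k$, Shaeiri, Karami and Aghagolzadeh [1] give the sufficient condition

$$N>k\max\left\{\frac{\sigma^2}{\sigma^2-\delta},\ \frac{x_{\min}^2}{x_{\min}^2-\delta}\right\}, \tag{2}$$

where $\delta$ is the tolerance of a joint-typicality (JT) decoder. Since $\delta$ may be arbitrarily small, (2) permits every ratio $N/k>1$. Its proof assumes that all the noise is independent of the matrix and the signal.

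We determine how far this result can be improved in two directions: by allowing dependent noise, and by using more knowledge of the amplitudes. For unrestricted amplitudes, the sharp first-order condition for reliable exact recovery in the linear regime is

$$x_{\min}\sqrt{N-k}>\sigma\sqrt{8\log k}+\varepsilon\sqrt{2N}. \tag{3}$$

With $x_{\min},\sigma,\varepsilon$ fixed, (3) is the second term of (2) at $\delta=2\varepsilon^2$. That term thus becomes a lower bound for every decoder. A fixed bound $R>1$ on the dynamic range does not lower the threshold. Knowledge of the amplitudes starts to help when their relative spread is of order $1/\sqrt{\log k}$, and we find this transition exactly when spread is measured by standard deviation.

## 2. Relation to previous works

For independent Gaussian noise, conditions for exact recovery are given up to constants in [2–5]. Reeves and Gastpar [6, 7] bound the sampling rate needed for partial recovery and determine its scaling at small distortion. The constant 8 in (3) agrees with the known exact recovery boundary in the Gaussian sequence model [8].

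For bounded noise, stability theorems for convex programs [9, 10] give support recovery after thresholding. They need enough measurements for noiseless $\ell_1$ recovery, and they do not give the best constant over all decoders. Wen et al. [11] give sharp restricted isometry conditions for one algorithm, orthogonal matching pursuit. Chen et al. [12] separate oblivious and adaptive models of variable selection at the level of orders of magnitude. We know of no earlier sharp minimax threshold for (1) with $\varepsilon>0$, or across the transition in amplitude spread.

Several tools are borrowed. Our filter is the linear MMSE receiver analysed by Tse and Hanly [13]. Balancing deterministic and random errors by a linear filter follows Donoho [14]. The function $\varphi$ below is familiar from analyses of constrained least squares [15]. The fractions $L/(L+1)$, and the attack that moves a point to a centroid, come from multiple packing [16]. The squared-sine prior is taken from bounded mean estimation [17]. The new steps are a typicality test that separates all surviving supports, and a coupling that hides part of a change of support in the amplitudes and the noise.

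Section 3 gives definitions, Section 4 the results, and Section 5 the proofs. Section 6 evaluates the thresholds, and Section 7 concludes.

## 3. Definitions and assumptions

*Regime of sparsity*: We let $k\to\infty$ with $M/k\to\alpha\in(1,\infty)$ and $N/k\to\beta\in(0,\infty)$. Put $a=\beta^{-1/2}$.

*Signal class*: For $w\in[0,\infty]$, the class $\Theta_w$ consists of the vectors with exactly $k$ non-zero entries, each of magnitude at least $x_{\min}$, such that

$$\min_\mu\frac1k\sum_{i\in S}(|x_i|-\mu)^2\le w^2x_{\min}^2 .$$

The class used in [1] is $\Theta_\infty$.

*Error metrics*: A decoder outputs a $k$-set $\hat S$ and succeeds if $|S\setminus\hat S|<\theta k$. Exact recovery is the case $\theta=1/k$. Partial recovery means here that $\theta\to0$ and $\theta k\to\infty$. Put $\Lambda=\log(1/\theta)$.

*Decoder and adversary*: The decoder knows $(A,y)$ and all parameters. The adversary chooses $e$ from $(A,x,n)$. Each may use private randomness. We write

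$$P^*=\sup_{\text{decoder}}\ \inf_{x\in\Theta_w}\ \inf_{\text{adversary}}P(\text{success}).$$

*Scaling*: All parameters may depend on $k$. We assume that

$$8w^2\Lambda\to r^2,\qquad \frac{8\sigma^2\Lambda}{kx_{\min}^2}\to s^2,\qquad \frac{\varepsilon^2}{\theta kx_{\min}^2}\to d, \tag{4}$$

with $r\in[0,\infty]$ and $s,d\in[0,\infty)$.

*Notation*: A bar denotes division by $\sqrt N$, as in $\bar A$ and $\bar y$. The sub-matrix with columns in $C$ is $A_C$, and $\Pi_C^\perp$ projects onto the orthogonal complement of its range. Matrix norms are operator norms unless marked $F$. "With high probability" (w.h.p.) means with probability tending to one. The letter $c$ denotes positive constants.

## 4. Main result

Changing one index of the support moves the normalized observation by about $x_{\min}$. Part of this movement can be explained by the other amplitudes, and part by the Gaussian noise. The fraction left for the adversary to hide is the *margin*

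$$G=\inf_{0\le t\le r}\Big\{\varphi(t)-sa\sqrt{1-t^2/r^2}\Big\},\qquad \varphi(t)=\sqrt{1+t^2}-at. \tag{5}$$

Here $t$ is finite, and $t/r$ is read as $0$ when $r\in\{0,\infty\}$. Define

$$\tau=d/G^2\ \text{ if }G>0,\qquad \tau=\infty\ \text{ if }G<0\text{ or }G=0<d .$$

The boundary case $G=d=0$ is excluded.

### 4.1. Error events

In this subsection and in the proofs, we rescale so that $x_{\min}=1$. The decoder has two parameters, $u$ and $\eta>0$. For $0<u<\min(a,1/a)$, put

$$\nu=\frac{(1-au)(a-u)}u,\qquad P_C=\nu\big(\nu I+\bar A_C\bar A_C^T\big)^{-1},$$

$$\varphi_u=\frac{1-au}{\sqrt{1-u^2}},\qquad b_u=\sqrt{r^2(a-u)^2+s^2a^2}.$$

When $r=\infty$, the decoder is needed only for $\beta>1$. It then uses $u=a$, $P_C=\Pi_C^\perp$ and $b_u=sa$.

Let $p_0=\theta k/\Lambda$ and $p_1=k/\sqrt\Lambda$. Write $Q(x,x')=\{j:\operatorname{sgn}x_j\ne\operatorname{sgn}x'_j\}$, with $\operatorname{sgn}0=0$. Given $x$ with support $S$ and an index set $Q$, put

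$$C=S\setminus Q,\qquad \Phi=\Pi P_C,$$

where $\Pi$ projects onto the orthogonal complement of the vector $\bar A_C\operatorname{sgn}(x_C)$.

*Typicality with the matrix*: A pair $(x,n)\in\Theta_w\times\mathbb R^N$ is *typical* if it satisfies (T1), and satisfies (T2) and (T3) for every $Q$ with $p_0\le|Q|\le p_1$.

- **(T1)** $\|\bar n\|\le2\sigma$, and $\|\bar A(x-x')\|>2\varepsilon+4\sigma$ for all $x'\in\Theta_w$ with $|Q(x,x')|>p_1$.
- **(T2)** For all unit vectors $v$, we have $v^T\bar A_Q^T\Phi\bar A_Qv\ge1-au-\eta$ and $\|\Phi\bar A_Qv\|\le\varphi_u+\eta$.
- **(T3)** $2\|\bar A_Q^T\Phi^T(\bar A_Cx_C+\bar n)\|\le(\varphi_ub_u+\eta)\sqrt{|Q|}$.

The decoder forms the list $\mathcal L$ of supports of all typical pairs $(x',n')$ with $\|\bar y-\bar Ax'-\bar n'\|\le\varepsilon$. There are two error events: the true pair may be atypical, or the output formed from the list may be wrong.

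### 4.2. Results

All statements use the assumptions of Section 3.

*Theorem 1 (exact recovery)*- Let $\theta=1/k$, and let $L\ge1$ be an integer.

(a) If $\tau<L/(L+1)$, then $\liminf P^*\ge1/L$.

(b) If $\tau>(L-1)/L$, then $\limsup P^*\le1/L$.

Hence $P^*\to1$ for $\tau<1/2$, $P^*\to1/L$ for $(L-1)/L<\tau<L/(L+1)$, and $P^*\to0$ for $\tau\ge1$.

*Theorem 2 (partial recovery)*- Let $\theta\to0$ and $\theta k\to\infty$.

(a) If $\tau<1$, then $P^*\to1$.

(b) If $\tau>1$, and either $w=\infty$ or $\theta\le k^{-c}$ for some fixed $c>0$, then $P^*\to0$.

*Theorem 3 (dynamic range)*- Replace $\Theta_w$ by the class of vectors with exactly $k$ non-zero entries, all of magnitude in $[x_{\min},Rx_{\min}]$. If $(R-1)^2\log k\to0$, Theorem 1 holds with $r=0$. If $(R-1)^2\log k\to\infty$, it holds with $r=\infty$.

The JT decoder of [1, 3] accepts a $k$-set $T$ when $\|\Pi_T^\perp\bar y\|$ lies in a prescribed interval. It errs unless $S$ is the only accepted set.

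*Proposition 1*- Let $\beta>1$, fix $x_{\min},\sigma,\varepsilon$, and let some entry of $x$ have magnitude $x_{\min}$. For any choice of interval, the adversary can make the JT decoder err w.h.p. if

$$\sqrt{1-1/\beta}\,\Big(\sqrt{\sigma^2+x_{\min}^2}-\sigma\Big)<2\varepsilon .$$

## 5. Proofs

We use standard Gaussian and spherical concentration, the Hanson–Wright inequality, and the usual bounds on extreme singular values of Gaussian matrices [18]. In particular, $\|\bar A\|\le\kappa$ w.h.p. for a constant $\kappa\ge1$.

### 5.1. Proof of theorem 1

*Lemma 1.* Fix $\eta>0$ and $\gamma\in(0,1)$.

(i) Let $Y$ be a fixed $N\times N$ matrix of bounded norm, and let $|Q|=o(k)$. With probability at least $1-\exp(-ck)$,

$$|v^T\bar A_Q^TY\bar A_Qv-\operatorname{tr}Y/N|\le\eta\quad\text{for all unit vectors }v.$$

(ii) Fix at most $3^M$ subspaces of $\mathbb R^M$, each of dimension at most $(1-\gamma)N$. W.h.p., $\|\bar Av\|\ge c\|v\|$ on all of them.

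*Proof.* For (i), apply the Hanson–Wright inequality on a $1/4$-net with at most $9^{|Q|}$ points.

For (ii), take a $(c/\kappa)$-net of each unit sphere, with at most $(3\kappa/c)^{(1-\gamma)N}$ points. A fixed unit vector satisfies $\|\bar Av\|\le2c$ with probability at most $(4c)^N$. The union bound is at most $3^M(12\kappa)^Nc^{\gamma N}$, which vanishes for small $c$. ∎

*Lemma 2.* Let $0<u<\min(a,1/a)$, and let $C$ be fixed with $|C|/k\to1$. In probability,

$$\frac{\operatorname{tr}P_C}N\to1-au,\qquad \frac{\operatorname{tr}P_C^2}N\to\varphi_u^2,\qquad \frac{\operatorname{tr}(P_C^2\bar A_C\bar A_C^T)}N\to\varphi_u^2(a-u)^2. \tag{6}$$

For a fixed $k$-set $S$, the convergence is uniform over $C\subseteq S$ with $|S\setminus C|\le p_1$.

*Proof.* By the Marchenko–Pastur law (see [13]), the first limit is the root $\psi\in(0,1)$ of

$$1-\psi=a^2\psi/(\psi+\nu).$$

Substitution gives $\psi=1-au$, and hence $d\psi/d\nu=u^2/(1-u^2)$. The other two limits follow from $\operatorname{tr}(P_C-P_C^2)/N\to\nu\,d\psi/d\nu$ and $P_C^2\bar A_C\bar A_C^T=\nu(P_C-P_C^2)$. Uniformity holds because $P_C-P_S$ has norm at most 1 and rank at most $p_1=o(k)$. ∎

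For $u=a<1$ and $P_C=\Pi_C^\perp$, the limits (6) hold trivially.

*Lemma 3.* The true pair $(x,n)$ is typical w.h.p., uniformly over $x\in\Theta_w$.

*Proof.* *Condition (T1).* The bound $\|\bar n\|\le2\sigma$ holds w.h.p. By (4), $\varepsilon+\sigma=o(\sqrt{p_1})$. Write $p=|Q(x,x')|$.

If $r=\infty$, then $x-x'$ lies in the span of $x$ and $k$ coordinate vectors. There are at most $2^M$ such subspaces, and $\beta>1$. Lemma 1(ii) gives $\|\bar A(x-x')\|\ge c\|x-x'\|\ge c\sqrt p$.

If $r<\infty$, let $\mu,\mu'\ge1$ be the mean non-zero magnitudes of $x,x'$. The vector $\mu\operatorname{sgn}x-\mu'\operatorname{sgn}x'$ has norm at least $\sqrt p$, and it lies in one of at most $3^M$ fixed planes. It is within $2w\sqrt k$ of $x-x'$. Therefore

$$\|\bar A(x-x')\|\ge c\sqrt p-2\kappa w\sqrt k .$$

Since $w\sqrt k=o(\sqrt{p_1})$ in this case, (T1) follows in both cases.

*Condition (T2).* There are $\exp(o(k))$ sets $Q$ of size at most $p_1$. For each, $A_Q$ is independent of $(A_C,n)$, and $\Phi-P_C$ has rank at most one. Apply Lemma 1(i), conditionally on $A_C$, to $\Phi$ and $\Phi^T\Phi$. Then use (6) and a union bound.

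*Condition (T3).* Put $\zeta=\Phi^T(\bar A_Cx_C+\bar n)$. We first show that w.h.p., for all these $Q$,

$$\sqrt{8\Lambda/N}\,\|\zeta\|\le\varphi_ub_u+\eta/2. \tag{7}$$

If $r=\infty$, then $\zeta=\Pi_C^\perp\bar n$, and (7) follows from a chi-square tail bound.

Let $r<\infty$, and fix a small $\eta'>0$. Let $\xi$ be the component of $x_C$ orthogonal to $\operatorname{sgn}(x_C)$. Then $\|\xi\|^2\le kw^2$ and $\zeta=P_C\Pi(\bar A_C\xi+\bar n)$. The vector $\bar A_C\xi+\bar n$ is an isotropic Gaussian vector independent of $\Pi$. Deleting $\Pi$ therefore changes $\zeta$ by at most $\eta'\sqrt{kw^2+\sigma^2}$, except with probability $\exp(-ck)$.

Multiplying $A_C$ on the right by a rotation preserves its law and leaves $P_C$ unchanged. To bound $\|P_C(\bar A_C\xi+\bar n)\|$, we may thus take $\xi$ uniform on its sphere and independent of $A_C$. Given $A_C$, this norm is $(1+\sqrt\nu)$-Lipschitz in $(\xi,\bar n)$, and its mean square is

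$$\frac{\|\xi\|^2}{|C|}\operatorname{tr}(P_C^2\bar A_C\bar A_C^T)+\frac{\sigma^2}N\operatorname{tr}P_C^2 .$$

It exceeds its root mean square by more than $\eta'\sqrt{kw^2+\sigma^2}$ with probability at most $\exp(-ck)$. By (4) and (6), the mean square multiplied by $8\Lambda/N$ is at most $\varphi_u^2b_u^2+o(1)$. Also $\Lambda(kw^2+\sigma^2)/N$ is bounded. A union bound gives (7) when $\eta'$ is small.

Given $(A_C,n)$, the norm $\|\bar A_Q^T\zeta\|$ equals $\|\zeta\|\chi_p/\sqrt N$, where $p=|Q|$ and $\chi_p$ is a chi variable with $p$ degrees of freedom. There are at most $(3M/p)^p$ sets of size $p$. Except with probability $\sum_{p\ge1}\exp(-p\sqrt\Lambda)=o(1)$, all of them satisfy

$$\chi_p\le\sqrt p+\sqrt{2p\big(\log(3M/p)+\sqrt\Lambda\big)}.$$

For $p\ge p_0$, the right side is at most $(1+o(1))\sqrt{2p\Lambda}$. Together with (7), this proves (T3). ∎

*Lemma 4.* Let $0<g<G$. The parameters $u,\eta$ can be chosen so that the following holds for every $(A,y)$. If $T,T'$ are independent samples from any one distribution on $\mathcal L$, then

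$$g^2\,\mathbb E\big[\,|T\triangle T'|\,\mathbf 1\{|T\triangle T'|\ge p_0\}\big]\le2\varepsilon^2. \tag{8}$$

*Proof.* We first find $u$ with $\sqrt{1-u^2}-b_u>g$. If $r=\infty$, then $G>0$ forces $\beta>1$ and $G=\sqrt{1-a^2}-sa$, so $u=a$ works.

If $r<\infty$, consider

$$\sqrt{1-u^2}+(u-a)t-sa\sqrt{1-t^2/r^2},\qquad (t,u)\in[0,r]\times[0,1].$$

This function is convex in $t$ and concave in $u$, so it has a saddle point $(t^*,u^*)$. Its maximum over $u$ is the expression in (5), attained only at $u=t/\sqrt{1+t^2}$. Its minimum over $t$ is

$$\sqrt{1-u^2}-\sqrt{r^2(a-u)_+^2+s^2a^2}.$$

The last expression therefore attains its maximum $G$ at $u^*$. It is strictly decreasing for $u\ge a$, so $u^*\le a$. Moreover, $G>0$ gives $\varphi(t^*)>0$, that is, $u^*<1/a$. By continuity, a suitable $u\in(0,\min(a,1/a))$ exists.

Since $(1-au)/\varphi_u=\sqrt{1-u^2}$, we can now choose $\eta$ with

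$$1-au-\varphi_ub_u-2\eta\ge g(\varphi_u+\eta).$$

For each $T\in\mathcal L$, fix one typical pair that puts it on the list. Let $Y_T$ be the image of this pair under $(x,n)\mapsto\bar Ax+\bar n$. Consider two such pairs $(x,n)$ and $(x',n')$ with $|T\triangle T'|\ge p_0$, and put $Q=Q(x,x')$. Then $|Q|\ge|T\triangle T'|$. Also $\|Y_T-Y_{T'}\|\le2\varepsilon$, so (T1) gives $|Q|\le p_1$.

For this $Q$, the two pairs have the same set $C$ and the same signs on $C$. Hence they have the same filter $\Phi$. Let $v=(x-x')_Q$, so that $\|v\|\ge\sqrt{|Q|}$. We have

$$Y_T-Y_{T'}=\bar A_Qv+(\bar A_Cx_C+\bar n)-(\bar A_Cx'_C+\bar n').$$

Take the inner product with $\Phi\bar A_Qv/\|v\|$. Applying (T2), and (T3) for both pairs, gives

$$(\varphi_u+\eta)\|Y_T-Y_{T'}\|\ge(1-au-\eta)\|v\|-(\varphi_ub_u+\eta)\sqrt{|Q|}.$$

Thus $\|Y_T-Y_{T'}\|^2\ge g^2|T\triangle T'|$. All the points $Y_T$ lie within $\varepsilon$ of $\bar y$, so $\mathbb E\|Y_T-Y_{T'}\|^2\le2\varepsilon^2$. ∎

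*Proof of part (a).* Choose $g\in(0,G)$ with $d/g^2<L/(L+1)$. Here $p_0<1$, and distinct supports differ in at least two indices. For the uniform distribution on a non-empty list, (8) gives

$$1-1/|\mathcal L|\le\varepsilon^2/g^2 .$$

Hence $|\mathcal L|\le L$ for large $k$. By Lemma 3, w.h.p. $S\in\mathcal L$ for every admissible $e$. The decoder outputs a uniformly random member of $\mathcal L$. ∎

The converse begins by approximating a block of columns with the other columns.

*Lemma 5.* Let $C,F$ be fixed disjoint sets with $|C|/k\to1$ and $|F|=o(k)$. Fix $t\ge0$ and $\eta>0$. There is a matrix $\Gamma$, depending only on $A_C$, with $\|\Gamma\|_F^2\le Nt^2$, such that $H=\Gamma\bar A_F$ satisfies w.h.p.

$$\|H\|\le t,\qquad \|\bar A_F-\bar A_CH\|\le(\varphi(t)+\eta)_+ .$$

*Proof.* For $t=0$, take $\Gamma=0$ and use Lemma 1(i).

For $t>0$, consider $\Gamma=\bar A_C^TP_C/\nu$, for which $\bar A_F-\bar A_CH=P_C\bar A_F$. Put $t_u=u/\sqrt{1-u^2}$. By Lemmas 1(i) and 2,

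$$\|\Gamma\|_F^2/N\to t_u^2,\qquad\|H\|\to t_u,\qquad\|P_C\bar A_F\|\to\varphi_u=\varphi(t_u).$$

As $u$ varies, $t_u$ covers an interval $(0,t_\beta)$. The endpoint $t_\beta$ is the minimizer of $\varphi$ if $\beta>1$, infinity if $\beta=1$, and the zero of $\varphi$ if $\beta<1$. Taking $t_u$ slightly below $\min(t,t_\beta)$ gives the required bounds, unless $\beta<1$ and $t>t_\beta$.

In that case take $\Gamma=\bar A_C^T(\bar A_C\bar A_C^T)^{-1}$. The residual is zero and $\|\Gamma\|$ is bounded w.h.p. The Marchenko–Pastur law gives $\|\Gamma\|_F^2/N\to\beta/(1-\beta)=t_\beta^2$, and Lemma 1(i) gives $\|H\|\to t_\beta<t$.

In all cases, reset $\Gamma$ to zero on the event $\|\Gamma\|_F^2>Nt^2$, whose probability vanishes. ∎

*Lemma 6.* Assume that $w=\infty$ or $\theta\le k^{-c}$. Fix $g\ge0$ with $g>G$. Let $j_0,j_1=O(\theta k)$ be positive integers such that

$$g^2j_0j_1/(j_0+j_1)\le\varepsilon^2 .$$

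There are a random signal, an adversary and side information $\mathcal W$ with the following properties. The signal is independent of $(A,n)$ and lies in $\Theta_w$ w.h.p. On a $\mathcal W$-measurable event of probability $1-o(1)$:

- $\mathcal W$ determines $(A,y)$ and a set $J$ with $|J|=j_0+j_1$ and $|S\cap J|=j_1$;
- given $\mathcal W$, each value of $S\cap J$ has probability at most $\exp(o(j_1))\big/\binom{j_0+j_1}{j_1}$.

*Proof.* *Parameters.* By (5) and continuity, there are finite $t,t_0,r'\ge0$ and $\rho\in(0,1)$ with

$$\varphi(t)<t_0+g,\qquad (t/r')^2+\big(t_0/(sa)\big)^2<\rho. \tag{9}$$

Here $0<r'<r$ if $r>0$, while $r'=t=0$ if $r=0$. Also $t_0=0$ if $s=0$, and $0/0$ is read as $0$. Fix $\gamma\in(0,1-\rho)$ and put

$$m=\lfloor k\theta^\gamma\rfloor,\qquad w'=\frac{r'}{\sqrt{8\Lambda}},\qquad \omega=\frac1{\sqrt{8\rho\Lambda}},\qquad \mu=1+2w'\sqrt{\log k}.$$

*Signal.* Fix disjoint sets with $|C|=k-m$ and $|F|=2m$. Let $B\in\{0,1\}^F$ be uniform among the vectors with $m$ ones. Set $x_F=B$ and $x_C=\mu\mathbf 1+\xi$, where $\xi\sim\mathcal N(0,w'^2I)$. All other entries are zero.

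W.h.p. every entry of $x_C$ is at least 1. If $\theta\le k^{-c}$, then also, w.h.p.,

$$\sum_{i\in S}(|x_i|-\mu)^2=\|\xi\|^2+4mw'^2\log k=(1+o(1))kw'^2\le kw^2 .$$

So $x\in\Theta_w$ w.h.p. under either assumption of the lemma.

*Coupling.* By Lemma 5 and (9), w.h.p. $\|H\|\le t$ and $\|\bar A_F-\bar A_CH\|\le t_0+g$. Splitting this residual proportionally gives

$$\bar A_F=\bar A_CH+H_0+K,\qquad\|H_0\|\le t_0,\quad\|K\|\le g .$$

Let $D$ be the matrix obtained by stacking $H/w'$ above $\sqrt NH_0/\sigma$, where a block with zero numerator is zero. By (4) and (9), $\omega\|D\|\le1$ for large $k$. If the event of Lemma 5 fails, put $D=0$.

Let $Z\sim\mathcal N(0,I)$ be independent of $(A,B)$. Given $A$, draw $Z'\sim\mathcal N(0,I-\omega^2DD^T)$ independently of $(B,Z)$. Then $\omega DZ+Z'$ is a standard Gaussian vector independent of $(A,B)$. We may therefore realize $\xi$ and $n$ as its two blocks, multiplied by $w'$ and $\sigma$. With $V=B+\omega Z$, this gives

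$$\xi+HB=HV+w'Z'_1,\qquad \bar n+H_0B=H_0V+\sigma Z_2'/\sqrt N .$$

Consequently, the first two terms on the right of

$$\bar Ax+\bar n=\bar A_C(\mu\mathbf 1+\xi+HB)+(\bar n+H_0B)+KB \tag{10}$$

are functions of $(A,V,Z')$. The adversary can sample $(V,Z')$ from its conditional law given $(A,x,n)$.

*Attack.* Call $j\in F$ *ambiguous* if $|V_j-1/2|\le\omega^3$. Given $B$, these events are independent, and each has probability of order

$$\omega^2\exp\big(-1/(8\omega^2)\big)=\theta^{\rho+o(1)} .$$

Since $m\theta^{\rho+o(1)}/(\theta k)\to\infty$, w.h.p. there are at least $j_1$ ambiguous ones and $j_0$ ambiguous zeros. The adversary picks that many of each, uniformly at random, and calls their union $J$.

Let $\tilde B$ equal $j_1/(j_0+j_1)$ on $J$ and $B$ elsewhere. The adversary uses $\bar e=K(\tilde B-B)$. This is admissible because $\|\tilde B-B\|^2=j_0j_1/(j_0+j_1)$.

Let $\mathcal W=(A,V,Z',J,B_{F\setminus J})$. If the event of Lemma 5 fails, or there are too few ambiguous indices, use $e=0$ and record this in $\mathcal W$. Otherwise (10) shows that $\mathcal W$ determines $y$.

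The probability of drawing $J$ is the same for all patterns $B_J$ with $j_1$ ones, since they give the same number of ambiguous ones. The posterior of $B_J$ on these patterns is therefore proportional to

$$\exp\Big(\sum_{j\in J}B_j(V_j-1/2)/\omega^2\Big).$$

The exponent has magnitude at most $\omega j_1$. So the posterior is at most $\exp(2\omega j_1)$ times the uniform distribution, and $\omega\to0$. ∎

*Proof of part (b).* We may assume $L\ge2$. If $G<0$, take $g=0$. Otherwise choose $g>G$ with $g^2(1-1/L)<d$. Apply Lemma 6 with $j_1=1$ and $j_0=L-1$. Even a decoder given $\mathcal W$ succeeds with average probability at most $1/L+o(1)$. The signal is independent of $(A,n)$ and lies in $\Theta_w$ w.h.p., so the same bound holds for $P^*$. ∎

### 5.2. Proof of theorem 2

(a) Choose $g\in(0,G)$ with $d<g^2$. By (8), there is a fixed $\lambda>0$ such that, for large $k$ and every distribution on $\mathcal L$,

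$$\mathbb E|T\setminus T'|\le p_0/2+\varepsilon^2/g^2\le(1-\lambda)\theta k .$$

By the minimax theorem for finite games, there is a distribution $\pi$ on $\mathcal L$ such that $\mathbb E_{T'\sim\pi}|T\setminus T'|\le(1-\lambda)\theta k$ for every $T\in\mathcal L$.

The decoder forms a set $U$ by including each index $j$ independently with probability $\pi(j\in T')$. It then adds or deletes indices to obtain a $k$-set $\hat S$. In either case,

$$|S\setminus\hat S|\le\max\{|S\setminus U|,|U\setminus S|\}.$$

By Lemma 3, $S\in\mathcal L$ w.h.p. Both counts are then sums of independent Bernoulli variables, with mean at most $(1-\lambda)\theta k$. Since $\theta k\to\infty$, Chebyshev's inequality shows that both are below $\theta k$ w.h.p.

(b) If $G<0$, take $g=0$ and $\lambda=1$. Otherwise choose $g>G$ and $\lambda>0$ with $(1+\lambda)g^2<d$. Apply Lemma 6 with $j_0=j_1=j=\lceil2(1+\lambda)\theta k\rceil$.

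Fix $\hat S$. If $S\cap J$ were a uniform $j$-subset of $J$, then $|(S\triangle\hat S)\cap J|$ would have mean $j$. Success requires this count to be below $2\theta k\le j/(1+\lambda)$. By Hoeffding's inequality for sampling without replacement, that has probability at most $\exp(-cj)$. Under the true posterior, it has probability at most $\exp(-cj+o(j))\to0$. ∎

### 5.3. Proof of theorem 3

The class is contained in $\Theta_{R-1}$, so part (a) of Theorem 1 applies in both cases. For $r=0$, the signal in Lemma 6 has all non-zero entries equal to 1, so part (b) applies as well.

It remains to prove part (b) when $(R-1)^2\log k\to\infty$. We may assume $R\le2$. Choose $g$ as in the proof of Theorem 1(b), and repeat the construction of Lemma 6 with $r=\infty$ and three changes:

- Take $\mu=1$. Let the entries of $\xi$ be independent, with density proportional to $\sin^2(\pi z/(R-1))$ on $[0,R-1]$. Its Fisher information is $4\pi^2/(R-1)^2$.
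- Couple only $n$ to $Z$, by deleting the upper block of $D$. Draw $\xi$ independently of everything else.
- Draw $J$ with $j_1=1$ and $j_0=\lfloor k^{(1-\rho-\gamma)/2}\rfloor$, and postpone the choice of $e$.

There are enough ambiguous indices w.h.p. We condition on this event, which is independent of $(A,\xi)$. Let $i^*$ be the element of $S\cap J$, and put $X=\xi+\Gamma\bar A_{\{i^*\}}$.

Given $A_C$, the second summand is a centred Gaussian vector independent of $\xi$, with total variance $\|\Gamma\|_F^2/N\le t^2$. By de Bruijn's identity, adding independent Gaussian noise of variance $v$ raises differential entropy by at most $v/2$ times the Fisher information. Hence

$$I(i^*;X\mid\mathcal W)\le\sum_{l\in C}\big[h(X_l\mid A_C)-h(\xi_l)\big]\le\frac{2\pi^2t^2}{(R-1)^2}=o(\log k).$$

The entropy of $i^*$ given $\mathcal W$ is at least $\log|J|-2\omega$. Let $q_j=P(i^*=j\mid\mathcal W,X)$. Since $\log|J|$ is of order $\log k$, Fano's inequality gives $\mathbb E\max_jq_j\to0$.

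The adversary sorts $J$ by decreasing $q_j$ and cuts it into consecutive groups of size $L$, the last possibly smaller. It obtains $\tilde B$ by averaging $B$ over the group containing $i^*$, and uses $\bar e=K(\tilde B-B)$. Then $\|\bar e\|^2\le g^2(1-1/L)\le\varepsilon^2$.

By (10), on the event of Lemma 5, $y$ is determined by $\mathcal W$, $X$ and that group. The largest $q_j$ in each group after the first is at most the mean over the preceding group. The success probability is therefore at most

$$\mathbb E\sum_{\text{groups}}\ \max_{j\in\text{group}}q_j+o(1)\le\frac1L+\mathbb E\max_jq_j+o(1)=\frac1L+o(1).\qquad∎$$

### 5.4. Proof of proposition 1

Obtain $T$ from $S$ by replacing an index of magnitude $x_{\min}$ with a fixed index outside $S$. Without the disturbance, the residual norms of $S$ and $T$ converge in probability to

$$\sigma\sqrt{1-1/\beta}\qquad\text{and}\qquad\sqrt{(\sigma^2+x_{\min}^2)(1-1/\beta)} .$$

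W.h.p. they differ by less than $2\varepsilon$. The adversary can then move either one to their midpoint, by choosing $e$ in the range of the corresponding projection. If the midpoint is accepted, it moves the residual of $T$ there. Otherwise it moves that of $S$. Both choices cause an error. ∎

## 6. Numerical results

The values in this section come from formula (5). By Theorem 1, the threshold for reliable exact recovery is given by $G>\sqrt{2d}$. It has a closed form in three cases.

*Unrestricted amplitudes* ($r=\infty$). The condition is $\sqrt{\beta-1}>s+\sqrt{2d\beta}$, which is (3).

*No disturbance* ($d=0$). By the Cauchy–Schwarz inequality, the condition is

$$\beta>s^2+\frac{r^2}{1+r^2}.$$

With fixed $\sigma$ and $x_{\min}$, as in [1], we have $s=0$. The ratio 1 allowed by (2) can then be lowered exactly when $r<\infty$.

*Weak Gaussian noise* ($s=0$, $0<d<1/2$). The threshold is

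$$\beta^*=\begin{cases}\dfrac{r^2}{\big(\sqrt{1+r^2}-\sqrt{2d}\big)^2},& r^2\le\dfrac1{2d}-1,\\[3mm] \dfrac1{1-2d},&\text{otherwise.}\end{cases}$$

Beyond a finite value of $r$, the bound on the spread no longer affects this threshold.

**Table 1. Threshold ratio $N/k$ for reliable exact recovery when $s=0$.**

| $\varepsilon^2/x_{\min}^2$ | $r=0.5$ | $r=1$ | $r=2$ | $r=\infty$ |
|---|---|---|---|---|
| 0 | 0.20 | 0.50 | 0.80 | 1.00 |
| 0.125 | 0.65 | 1.20 | 1.33 | 1.33 |
| 0.32 | 2.47 | 2.78 | 2.78 | 2.78 |

For a comparison of decoders, take $\sigma=x_{\min}$ and $\varepsilon=x_{\min}/4$. Since $\sqrt2-1<1/2$, Proposition 1 shows that the JT decoder fails for every fixed $\beta>1$. The decoder of Section 4.1 is reliable for $\beta>8/7$. With unrestricted amplitudes, no decoder is reliable for $\beta<8/7$.

## 7. Conclusion

For Gaussian matrices at linear sparsity, a single margin determines the minimax probability of support recovery under Gaussian noise, a worst-case disturbance and a bound on amplitude spread. With fixed parameters and unrestricted amplitudes, the expression $kx_{\min}^2/(x_{\min}^2-\delta)$ from [1] is the exact threshold at $\delta=2\varepsilon^2$. We have not determined the behaviour at the jump points, or the constant for dynamic ranges with $R-1$ of order exactly $1/\sqrt{\log k}$. We also leave open which of these thresholds an efficient decoder can attain.

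## References

[1] Shaeiri, Z., Karami, M.-R. & Aghagolzadeh, A. (2020). A sharp sufficient condition for sparsity pattern recovery, Journal of AI and Data Mining, vol. 8, no. 1, pp. 13-23.

[2] Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inf. Theory, vol. 55, no. 12.

[3] Akçakaya, M. & Tarokh, V. (2010). Shannon-theoretic limits on noisy compressive sampling, IEEE Trans. Inf. Theory, vol. 56, no. 1.

[4] Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery, IEEE Trans. Inf. Theory, vol. 57, no. 7.

[5] Ndaoud, M. & Tsybakov, A. B. (2018). Optimal variable selection and adaptive noisy compressed sensing, arXiv:1809.03145.

[6] Reeves, G. & Gastpar, M. (2012). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing, IEEE Trans. Inf. Theory, vol. 58, no. 5.

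[7] Reeves, G. & Gastpar, M. (2013). Approximate sparsity pattern recovery: Information-theoretic lower bounds, IEEE Trans. Inf. Theory, vol. 59, no. 6.

[8] Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss, Ann. Statist., vol. 46, no. 5.

[9] Candès, E. J., Romberg, J. & Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements, Commun. Pure Appl. Math., vol. 59.

[10] Chandrasekaran, V., Recht, B., Parrilo, P. A. & Willsky, A. S. (2012). The convex geometry of linear inverse problems, Found. Comput. Math., vol. 12.

[11] Wen, J., Zhou, Z., Wang, J., Tang, X. & Mo, Q. (2017). A sharp condition for exact support recovery with orthogonal matching pursuit, IEEE Trans. Signal Process., vol. 65, no. 6.

[12] Chen, Z., Li, J., Tian, K. & Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection, arXiv:2602.16568.

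[13] Tse, D. N. C. & Hanly, S. V. (1999). Linear multiuser receivers: Effective interference, effective bandwidth and user capacity, IEEE Trans. Inf. Theory, vol. 45, no. 2.

[14] Donoho, D. L. (1994). Statistical estimation and optimal recovery, Ann. Statist., vol. 22, no. 1.

[15] Oymak, S., Thrampoulidis, C. & Hassibi, B. (2013). The squared-error of generalized LASSO: A precise analysis, arXiv:1311.0830.

[16] Blachman, N. M. & Few, L. (1963). Multiple packing of spherical caps, Mathematika, vol. 10.

[17] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist., vol. 9, no. 6.

[18] Vershynin, R. (2018). High-Dimensional Probability, Cambridge University Press.
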